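# Negative Smoothing Parameters and the Exact Limits of Categorical Kernel Regression When Cells Outnumber Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how sparse the data can be before the mixed-data kernel estimator of Racine and Li (2004) ceases to be consistent. We take a fixed number $k$ of independent, uniformly distributed, unordered regressors with $q\to\infty$ levels each, and $p\ge0$ continuous regressors independent of them. There are $n\approx q^\gamma$ observations, $\gamma<k$. The response is bounded and noisy, and its mean has a fixed hierarchical pattern of non-vanishing main effects and interactions. With discrete smoothing parameters in $[0,1]$ the estimator is never consistent. With negative values allowed, it can be made consistent exactly when $\gamma$ exceeds an explicit integer $\gamma^*$ and, if $p=0$, $\gamma$ is not an integer. The threshold is 1 for additive models, 2 for bipartite interaction patterns with $k\ge5$, and at least $k-1$ when all pairs interact. The lower bounds cover every data-driven or oracle choice of smoothing parameters. Leave-one-out cross-validation of the clipped estimator attains the threshold, provided that the bandwidth search avoids finitely many critical orders.

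**Keywords:** Discrete variables, sparse tables, product kernels, lower bounds, cross-validation.

## 1 Introduction and Background

A few categorical regressors with many levels, such as firm, occupation and district, can generate far more cells than there are observations. The frequency estimator, which treats each cell separately, is then undefined at most points. Building on Aitchison and Aitken (1976), Racine and Li (2004) proposed to keep every observation and multiply its weight by $\lambda$ for each discrete regressor on which it disagrees with the target. Empty cells are their main motivation, and their application has more cells than observations.

Their theory, however, fixes the cells and lets the sample grow, so that every cell eventually fills. So do its extensions to vectors of smoothing parameters and irrelevant regressors by Hall, Li and Racine (2007) and Ouyang, Li and Racine (2009).¹ In this paper we ask how far consistency extends when the cells do not fill.

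We answer the question for balanced designs with $k$ regressors of $q$ levels. For smoothing parameters in the customary range $[0,1]$, the exponent in the frequency estimator's requirement $n\gg q^k$ cannot be lowered. But Assumption (A1) in the manuscript version of Racine and Li (2004) also admits small *negative* values of $\lambda$, and these change the answer. For an additive model, $\lambda\approx-(k-1)/q$ makes their estimator consistent with $q^{1+\epsilon}$ observations, although there are $q^k$ cells. Parameters of both signs can accommodate all interactions between two groups of regressors with $q^{2+\epsilon}$ observations, if $k\ge5$.

Our main result is a matching lower bound for every hierarchical pattern of interactions. It shows, in particular, that the construction for two groups has no analogue for three. We also find that more data can hurt. With a scalar $\lambda$, no continuous regressors and $k\ge5$, an additive model can be estimated from $q^{1.5}$ or $q^{3.5}$ observations, but not from $q^{2.5}$.

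Several ideas used here have precedents. For $k=2$ our construction reduces to the missing-plot formula of Yates (1933). Heiler and Mareckova (2021) allow negative smoothing parameters when shrinking a fixed set of group means towards one another. Thresholds at integer powers, and risks that are not monotone, occur in reproducing-kernel regression in high dimension (Ghorbani, Mei, Misiakiewicz and Montanari (2021), Liang, Rakhlin and Zhai (2020)). One step of our proof compares a symmetric polynomial across pairs of coordinates, a device used by Hoeffding (1956). To our knowledge, the thresholds below are new.

Section 2 states the results, Section 3 works through examples, and Section 4 concludes. Appendix A proves the theorems from lemmas established in Appendix B.

¹ Kiefer and Racine (2009) relate nonnegative discrete kernels to hierarchical Bayes models. For the estimation of probabilities in sparse tables, see Grund and Hall (1993) on many binary variables and Simonoff (1998) on ordered categories.

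## 2 Consistent Kernel Regression With More Cells Than Observations

Let $X_i=(X_i^c,X_i^d)$, with $X_i^c\in[0,1]^p$ and $X_i^d\in\{0,\dots,q-1\}^k$, and let $Y_i=g(X_i)+u_i$ with $E(u_i|X_i)=0$. The estimator is

$$
\hat g(x)=\frac{\sum_iY_iW_h(X_i^c-x^c)L(X_i^d,x^d,\lambda)}{\sum_iW_h(X_i^c-x^c)L(X_i^d,x^d,\lambda)},\qquad
L(X_i^d,x^d,\lambda)=\prod_{t=1}^k\{\lambda_t+(1-\lambda_t)\mathbf 1(X_{t,i}^d=x_t^d)\},\tag{2.1}
$$

where $W_h(z)=h^{-p}W(z/h)$. When $p=0$ we set $W_h=1$ and $h^p=1$, and omit bias terms involving $h$.

Signed weights can make the denominator small. We will assume $|Y_i|\le1$, and we clip $\hat g$ to $[-2,2]$. Where the denominator is zero we set $\hat g=2$, so that an undefined prediction counts as a wrong one. The loss is

$$ISE(\lambda,h)=\int\{\hat g(x)-g(x)\}^2\,dP(x),$$

where $P$ is the law of $X_i$. It tends to zero in probability if and only if the unclipped ratio is consistent at an independent draw from $P$.

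Write $[k]=\{1,\dots,k\}$. The analysis of variance decomposition in the discrete arguments is $g=\sum_{U\subset[k]}g_U$. Here $g_U$ depends only on $x^c$ and $(x_t^d)_{t\in U}$, and averages to zero over each $x_t^d$ with $t\in U$. The distribution of the data may change with $q$, but the constants in the following assumptions may not.

**(A1)** (i) $k\ge2$, $p\ge0$ and $\gamma\in(0,k)$ are fixed, $q\to\infty$, and $n=\lceil q^\gamma\rceil$. (ii) The pairs $(X_i,Y_i)$ are i.i.d. $X_i^d$ is uniform and independent of $X_i^c$, whose density is bounded above and away from zero on $[0,1]^p$. (iii) $|Y_i|\le1$ and $\mathrm{Var}(Y_i|X_i)\ge\sigma_0^2>0$.

**(A2)** $W$ is nonnegative, Lipschitz and supported in $[-1,1]^p$, with $W(0)>0$. The bandwidth lies in $H_n=[n^{-1/p},1/\log n]$.

**(A3)** $g$ is Lipschitz in $x^c$. There is a fixed family $\mathcal H$ of subsets of $[k]$, closed under taking subsets and containing all singletons, such that $g_U=0$ for $U\notin\mathcal H$ and $\int g_U^2dP\ge\kappa_0>0$ for nonempty $U\in\mathcal H$.

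Assumption (A3) says that every discrete regressor matters and that interactions are hierarchical. The *interaction graph* $G$ has vertex set $[k]$, and its edges are the pairs in $\mathcal H$. We call $g$ *additive* if $G$ has no edges; each main effect may still vary with $x^c$. A set of vertices is *independent* if it contains no edge. Let $\alpha_1$ be the largest size of an independent set, and $\alpha_2$ the largest size of a union of two independent sets. Define

$$
\gamma^*=\begin{cases}k&\text{if }[k]\in\mathcal H,\\[2pt]
k-\max\{1,\ \alpha_1-1,\ (\alpha_2-2)\mathbf 1(\alpha_2\ge5)\}&\text{otherwise.}\end{cases}\tag{2.2}
$$

We first give the construction. If $q^r\ll nh^p\ll q^{r+1}$, then near a typical $x$ the margins of order at most $r$ are well populated and the others are empty. The estimator is then a weighted combination of marginal means. We choose weights that reproduce every component of $g$. Put $m=k-r$ and

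$$\lambda_t=b_t/(q+b_t),\tag{2.3}$$

with $b$ given by one of the following rules.

(a) If $m=1$ and $[k]\notin\mathcal H$, take $b_t=-1$ for all $t$.

(b) If $J$ is an independent set of size $m+1$, take $b_t=-m$ on $J$ and $b_t=0$ elsewhere.

(c) Suppose that $J_1,J_2$ are disjoint independent sets of sizes $m_1+1$ and $m_2+1$, where $m_1\ge m_2\ge1$ and $m_1+m_2=m\ge3$. Take $b_t=-1/y_j$ on $J_j$ and $b_t=0$ elsewhere, with
$$y_1=\frac{1+\sqrt{(m-1)m_2/m_1}}{m},\qquad y_2=\frac{1-\sqrt{(m-1)m_1/m_2}}{m}.$$

(d) If $g$ is additive and $r$ is odd, take $b_t=1/a$ for all $t$, where $a$ is a real root of $Q(a)=\sum_{i=0}^r\binom{k-1}{i}a^i$.

**Theorem 2.1** *Assume (A1) to (A3), and let $1\le r\le k-1$. If $r\ge\gamma^*$, at least one of rules (a) to (c) applies. Whenever one of rules (a) to (d) applies and $q^r\le nh^p<q^{r+1}$, the choice (2.3) gives*

$$E[ISE(\lambda,h)]=O\Big(h^2+\frac{q^r}{nh^p}+\frac{nh^p}{q^{r+1}}\Big).$$

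For $p=0$ this is $O(q/n)$ in additive models with $1<\gamma\le3/2$. It is $O(q^2/n)$ for bipartite $G$ with $k\ge5$ and $2<\gamma\le5/2$.

The next result shows that no other choice of smoothing parameters is consistent with sparser data. Say that a set $\Lambda\subset\mathbb R^k$ *succeeds* if $E[ISE]\to0$ along some nonrandom sequence in $\Lambda\times H_n$. Say that it *fails* if, for some $\epsilon>0$,

$$\Pr\Big\{\inf_{\lambda\in\Lambda,\ h\in H_n}ISE(\lambda,h)\ge\epsilon\Big\}\to1.$$

Failure rules out even a choice that uses both the sample and the true $g$.

**Theorem 2.2** *Assume (A1) to (A3).*

*(i) The set $[0,1]^k$ fails for every $\gamma<k$.*

*(ii) If $p\ge1$, then $\mathbb R^k$ succeeds when $\gamma>\gamma^*$, and fails otherwise.*

*(iii) If $p=0$, then $\mathbb R^k$ succeeds when $\gamma>\gamma^*$ and $\gamma$ is not an integer, and fails otherwise.*

Racine and Li (2004) work with a scalar smoothing parameter, that is, with $\Lambda_0=\{\lambda:\lambda_1=\dots=\lambda_k\}$. This restriction matters here.

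**Theorem 2.3** *Assume (A1) to (A3). The set $\Lambda_0$ succeeds in the following cases and fails in all others:*

*(i) $\gamma>k-1$ and $[k]\notin\mathcal H$;*

*(ii) $g$ is additive, $p\ge1$ and $\gamma>1$;*

*(iii) $g$ is additive, $p=0$, $\gamma$ is not an integer and $\lfloor\gamma\rfloor$ is odd.*

Rules (a) to (d) use knowledge of $\mathcal H$, but cross-validation does not need it. Let $CV(\lambda,h)=n^{-1}\sum_i\{Y_i-\hat g_{-i}(X_i)\}^2$, where $\hat g_{-i}$ is the clipped leave-one-out estimator. For fixed $\delta>0$, let $H_n^\delta$ contain those $h\in H_n$ for which $\log_q(nh^p)$ is at distance at least $\delta$ from every integer. When $p=0$ this is a condition on $n$.

**Theorem 2.4** *Under (A1) to (A3),*

$$\sup_{\lambda\in\mathbb R^k,\ h\in H_n^\delta}\big|CV(\lambda,h)-ISE(\lambda,h)-E(u_1^2)\big|\to0\quad\text{in probability}.$$

*If $\Lambda\in\{\mathbb R^k,\Lambda_0\}$ succeeds and $\delta$ is small enough, then any $(\hat\lambda,\hat h)$ that minimizes $CV$ over $\Lambda\times H_n^\delta$ to within $1/n$ satisfies $ISE(\hat\lambda,\hat h)\to0$ in probability.*

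### The Unbalanced Case: Levels With Unequal Probabilities

The weights above are calibrated to equally likely levels. Suppose instead that the discrete regressors are independent, with probability functions $\pi_t$ such that $q\pi_t(\cdot)$ is bounded above and away from zero. Their numbers of levels may differ. Define $g_U$ with respect to this distribution, and divide the $t$th indicator in (2.1) by $q\pi_t(x_t^d)$.

**Corollary 2.1** *With these changes, and with the $\pi_t$ known, Theorems 2.1 to 2.4 continue to hold.*

## 3 Examples: Finite-Sample and Asymptotic Performance

The effect of a negative parameter can be computed exactly in a complete $q\times q$ panel. Let $Y_{st}=\theta_s+\xi_t+u_{st}$, with independent errors of variance $\sigma^2$. Let the two sets of effects sum to zero and have mean squares $V_1,V_2>0$.

Leave out cell $(s,t)$. Let $\bar Y_1$, $\bar Y_2$ and $\bar Y_3$ be the means of the rest of its row, the rest of its column, and all remaining cells. Nonnegative smoothing parameters give a convex combination $\sum_j\omega_j\bar Y_j$, whose bias is

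$$-\frac q{q-1}\{(1-\omega_1)\theta_s+(1-\omega_2)\xi_t\}.$$

Since $\omega_1+\omega_2\le1$, the average squared bias is at least $V_1V_2/(V_1+V_2)$ for every $q$. At $\lambda=-1/(q-1)$, the ratio in (2.1) equals $\bar Y_1+\bar Y_2-\bar Y_3$. This is Yates's formula. It is unbiased, with variance $\sigma^2(2q-1)/(q-1)^2$.

### A Comparison of Interaction Patterns

Table 1 evaluates (2.2) for models with interactions of order at most two.

Table 1: Exponent of $q$ in the required sample size.

| Interaction graph | $\lambda\in[0,1]^k$ | $\lambda\in\mathbb R^k$ |
|---|---|---|
| No edges | $k$ | 1 |
| Bipartite with an edge, $k\ge5$ | $k$ | 2 |
| Cycle, $k=4$ | 4 | 3 |
| Cycle, $k=5$ | 5 | 4 |
| Odd cycle, $k\ge7$ | $k$ | 3 |
| Disjoint triangles, $k\ge9$ | $k$ | $k/3+2$ |
| Complete, $k\ge3$ | $k$ | $k-1$ |

For instance, let each of four worker characteristics interact with each of two employer characteristics. Rule (c) gives $\lambda_t=-2/(q-2)$ for the first group and $\lambda_t=2/(q+2)$ for the second. The exponent falls from 6 to 2.

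Every model in Table 1 has only $O(q^2)$ free parameters at each $x^c$. Exponents above 2 therefore reflect a limitation of the product kernel, not the size of the model.

## 4 Concluding Remarks

For independent unordered regressors with many levels, we have found the exact polynomial sample sizes at which the Racine–Li estimator can be consistent. Every improvement on the frequency estimator's exponent requires smoothing parameters outside $[0,1]$, and the pattern of interactions determines its size. Three questions remain open.

1. What are the thresholds when the numbers of levels have different orders of magnitude?
2. Can signed kernels give similar gains when the regressors are dependent?
3. What can be gained when some regressors are ordered and use the kernel $\lambda^{|X_{t,i}^d-x_t^d|}$?

## Appendix A

Throughout, $q$ is large, and $C$ denotes constants that do not depend on $q$, $x$ or the smoothing parameters.

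Given $h$, let $r$ be the integer with $q^r\le nh^p<q^{r+1}$, and put $m=k-r$ and $\mu=nh^p/q^r$. Then $0\le r\le k-1$. Moreover, $r<\gamma$ if $p\ge1$, and $r=\lfloor\gamma\rfloor$ if $p=0$.

Let $A(x)$ be the set of points $z$ with $|z^c-x^c|_\infty\le h$ that agree with $x$ in at least $r+1$ discrete coordinates. Let $\mathcal E(x)$ be the event that no observation lies in $A(x)$. Define

$$
\phi_U(z,x)=\prod_{t\in U}\{q\mathbf 1(z_t^d=x_t^d)-1\},\qquad
w_S=\prod_{t\in S}\frac{1-\lambda_t}q\prod_{t\notin S}\lambda_t,\qquad
v_U=\sum_{S\supset U,\ |S|\le r}w_S.
$$

Expanding the product in (2.1) gives $L=\sum_Sw_Sq^{|S|}\mathbf 1(z_S^d=x_S^d)$, and $q^{|S|}\mathbf 1(z_S^d=x_S^d)=\sum_{U\subset S}\phi_U$. Hence, for $z\notin A(x)$, the weight $W_hL$ equals

$$K(z,x)=W_h(z^c-x^c)\sum_{|U|\le r}v_U\phi_U(z,x).$$

Put

$$D(x)=n^{-1}\sum_iK(X_i,x),\qquad N(x)=n^{-1}\sum_iK(X_i,x)Y_i,\qquad R=N-gD.$$

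On $\mathcal E(x)$ the unclipped estimator is $N/D$ and its error is $R/D$. These ratios are unchanged when $v$ is rescaled. For any vector $v$ with $v_U=0$ for $|U|>r$, define

$$\Delta=\max_{U\in\mathcal H}|v_U-v_\emptyset|,\qquad\tau^2=\sum_Uv_U^2q^{|U|}/(nh^p).$$

Let $e_j$ be the $j$th elementary symmetric polynomial, with $e_0=1$, and put $Z(b)=\sum_{j\ge m}e_j(b)$. Let $b_{-U}$ denote $b$ with the coordinates in $U$ set to zero; we write $b_{-t}$, $b_{-st}$ and so on for small sets. If no $\lambda_t$ equals 1 and $b_t=q\lambda_t/(1-\lambda_t)$, as in (2.3), then

$$v_U=Z(b_{-U})\prod_{t=1}^k\frac{1-\lambda_t}q.\tag{A.1}$$

We will often use the identities

$$e_j(b)=e_j(b_{-t})+b_te_{j-1}(b_{-t}),\qquad Z(b)-Z(b_{-t})=b_t\{Z(b_{-t})+e_{m-1}(b_{-t})\}.\tag{A.2}$$

### Proof of Theorem 2.1

Let $1\le m\le k-\gamma^*$. Rule (a) applies if $m=1$, and rule (b) applies if $m\le\alpha_1-1$. Otherwise $\alpha_2\ge\max(5,m+2)$ and $m\ge\alpha_1\ge\alpha_2/2$, so $m\ge3$. Choose $m+2$ vertices that split into two independent sets. Each part has at most $\alpha_1\le m$ elements, hence at least two, and rule (c) applies.

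We next check that each rule gives

$$Z(b_{-U})=Z(b)\ne0\quad\text{for all }U\in\mathcal H.\tag{A.3}$$

Note that a set $U\in\mathcal H$ meets an independent set in at most one point.

Under (a), $Z(b_{-U})=\prod_{t\notin U}(1+b_t)-1=-1$ for every $U\ne[k]$.

Under (b), $Z(b)=(-m)^{m+1}+(m+1)(-m)^m=(-m)^m$, which equals $Z(b_{-t})$ for $t\in J$.

Under (c), direct calculation gives $y_2<0<y_1$ and $m_1y_1+m_2y_2=m_1y_1^2+m_2y_2^2=1$. Put $J=J_1\cup J_2$ and $a_t=1/b_t$ for $t\in J$. Then $e_1(a)=-(1+y_1+y_2)$ and $\sum_ta_t^2=1+y_1^2+y_2^2$, so $e_2(a)=y_1+y_2+y_1y_2$. The ratio $Z(b_{-U})/\prod_{t\in J}b_t$ equals

$$1+e_1(a)+e_2(a),\qquad a_t\{1+e_1(a)-a_t\},\qquad\text{or}\qquad a_sa_t,$$

according as $U\cap J$ is empty, is $\{t\}$, or is $\{s,t\}$ with $s\in J_1$ and $t\in J_2$. All three expressions equal $y_1y_2$.

Under (d), $Z(b_{-t})+e_{m-1}(b_{-t})=a^{1-k}Q(a)=0$. By (A.2), $Z(b)=Z(b_{-t})=-\binom{k-1}{m-1}a^{1-m}\ne0$.

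By (A.1) and (A.3), we may rescale $v$ so that $v_\emptyset=1$, $\Delta=0$ and $|v_U|\le C$. Then $\tau^2\le C/\mu$. Lemma B.1 gives

$$ED\ge C^{-1},\qquad\mathrm{Var}\,D\le C/\mu,\qquad ER^2\le C(h^2+1/\mu),\qquad\Pr\{\mathcal E(x)^c\}\le C\mu/q.$$

Thus $|\hat g(x)-g(x)|\le C|R(x)|$ outside an event of probability at most $C(1/\mu+\mu/q)$. On that event the error is at most 3. Taking expectations and integrating over $x$ completes the proof. ∎

### Proof of Theorems 2.2 and 2.3

Define when $r\in\{0,\dots,k-1\}$ is *admissible* for $\Lambda$ as follows.

- For $\Lambda=[0,1]^k$: never.
- For $\Lambda=\mathbb R^k$: when $r\ge\gamma^*$.
- For $\Lambda=\Lambda_0$: when $r=k-1$ and $[k]\notin\mathcal H$, or when $g$ is additive and $r$ is odd.

For $p\ge1$, the theorems assert success exactly when some $r<\gamma$ is admissible. For $p=0$, they assert it exactly when $\gamma$ is not an integer and $\lfloor\gamma\rfloor$ is admissible. Success in these cases follows from Theorem 2.1. When $p\ge1$, take $nh^p=q^{r+\epsilon}$ with $0<\epsilon<\min(1,\gamma-r)$.

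In all other cases we claim that, for some $\kappa\in(0,1]$,

$$\Delta+\tau\ge\kappa|v_\emptyset|\quad\text{for all }(\lambda,h)\in\Lambda\times H_n.\tag{A.4}$$

If $p=0$ and $\gamma$ is an integer, then $\mu=1$ and $\tau\ge\max_{|U|=r}|v_U|$, so Lemma B.4(ii) gives (A.4). Otherwise every $r$ that occurs is inadmissible, and Lemma B.4(i) gives (A.4).

Now work on the event of Lemma B.2. If $v\ne0$, rescale it so that $\Delta+\tau=1$. Then, on a set of $x$ of $P$-measure at least $\eta$, the event $\mathcal E(x)$ holds, $|R|\ge\eta$ and $|D|\le1/\eta$. There the clipped error is at least $\eta^2$, so $ISE\ge\eta^5$.

If $v=0$, the error is at least 1 wherever $\mathcal E(x)$ holds. This set has measure at least $\eta$, by Lemma B.2 applied to a vector whose only nonzero entry is $v_\emptyset$. Hence $\Lambda$ fails. ∎

### Proof of Theorem 2.4

Fix $r$. On $H_n^\delta$ we have $q^\delta\le\mu\le q^{1-\delta}$. Consider the $P$-measure of the $x$ for which $\mathcal E(x)$ fails, and the fraction of $i$ for which $A(X_i)$ contains another observation. Both increase with $h$. At the largest $h$, both have mean $O(q^{-\delta})$ by Lemma B.1(iv). As the losses are bounded, we may replace $W_hL$ by $K$ in $CV$ and $ISE$.

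If $v=0$, the resulting estimator is constant and Chebyshev's inequality applies. Otherwise rescale so that $|v_\emptyset|+\tau=1$.

We first show that, for small fixed $\eta>0$ and uniformly in $(x,h,v)$,

$$\Pr\{|D(x)|\le2\eta\}\le C\sqrt\eta+o(1).\tag{A.5}$$

If $\tau\le\sqrt\eta$, then $|ED|\ge C^{-1}$ and $\mathrm{Var}\,D\le C\eta$, so Chebyshev's inequality suffices. If $\tau>\sqrt\eta$, Lemma B.1 gives $\mathrm{Var}\,D\asymp\tau^2$. The Berry–Esseen error for $D$ is then at most $C\sup|K|/(n\tau)\le C\mu^{-1/2}=o(1)$. The approximating normal law gives $[-2\eta,2\eta]$ probability at most $C\eta/\tau$. This proves (A.5).

Let $\ell(y,N,D)\in[0,9]$ be the squared difference between $y$ and the clipped ratio $N/D$. Let $\chi(D)\in[0,1]$ be Lipschitz, equal to 0 for $|D|\le\eta$ and to 1 for $|D|\ge2\eta$. The functions $\psi^-=\chi\ell$ and $\psi^+=\chi\ell+9(1-\chi)$ are Lipschitz in $(N,D)$ and satisfy $\psi^-\le\ell\le\psi^+$. For either function $\psi$, define

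$$F_1=E\{\psi(Y,N(X),D(X))\mid\text{sample}\},\qquad F_2=n^{-1}\sum_i\psi(Y_i,N_{-i}(X_i),D_{-i}(X_i)).$$

Here $(X,Y)$ is a new observation, and the subscript $-i$ omits the $i$th summand. With $\ell$ in place of $\psi$, these quantities are $ISE+Eu_1^2$ and $CV$.

By Lemma B.1(iii), $|EF_1-EF_2|\le C\rho_n\to0$, where $\rho_n=n^{-1}+(nq)^{-1/2}$. By (A.5), the means for $\psi^+$ and $\psi^-$ differ by at most $C\sqrt\eta+o(1)$. It therefore suffices to show, for fixed $\eta$, that $F_1$ and $F_2$ are uniformly within $o_p(1)$ of their means.

Replacing one observation changes $F_1$ by at most $C\rho_n$. The net argument at the start of Appendix B therefore applies to $F_1$.

For $F_2$, fix a net point and cover $[0,1]^p$ by a grid of cubes of side $h$. Call a sample *regular* if, for every $|S|\le r$, each combination of a cube and a value of $x_S^d$ contains at most $Cnh^pq^{-|S|}$ observations. For large $C$, Chernoff's bound shows that the sample is irregular with probability at most $Cn\exp(-q^\delta)$.

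Since $|\phi_U(z,x)|\le\sum_{S\subset U}q^{|S|}\mathbf 1(z_S^d=x_S^d)$, a regular sample satisfies

$$n^{-1}\sum_i|K(z,X_i)|\le C\sum_U|v_U|\le Cn\rho_n\quad\text{for all }z.$$

If two regular samples differ in $j$ positions, their values of $F_2$ therefore differ by at most $Cj\rho_n$. Indeed, the changed positions contribute at most $9j/n$, and the display bounds the effect on the other positions.

We now use the standard Lipschitz extension (see Combes (2015)). For any sample $\mathbf s$, put

$$\bar F_2(\mathbf s)=\min\Big[9,\ \inf_{\mathbf s'\text{ regular}}\{F_2(\mathbf s')+C\rho_nd_H(\mathbf s,\mathbf s')\}\Big],$$

where $d_H$ is Hamming distance. This function equals $F_2$ on regular samples, and changes by at most $C\rho_n$ when one observation is replaced. Applying (B.1) to $\bar F_2$ and taking a union bound over the net proves the uniform convergence.

Finally, the successful sequences constructed above lie in $\Lambda\times H_n^\delta$ for small $\delta$. The last assertion of the theorem follows. ∎

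### Proof of Corollary 2.1

Replace $q\mathbf 1(z_t^d=x_t^d)$ by $\mathbf 1(z_t^d=x_t^d)/\pi_t(x_t^d)$ throughout. The coefficients $w_S$ and $v_U$ are unchanged. The functions $\phi_U(\cdot,x)$ remain orthogonal, and integration against $\phi_U$ still extracts $g_U$. Also, $E\phi_U^2\asymp q^{|U|}$, $|\phi_U|\le Cq^{|U|}$ and $E|\phi_U|\le2^{|U|}$, and each value of $X_S^d$ has probability of order $q^{-|S|}$. The proofs use uniformity only through these facts. ∎

## Appendix B

We first explain how results for fixed smoothing parameters are made uniform. Fix $r$. Let $\Theta$ be a compact set of pairs $(h,v)$ with $h\in H_n$, $1\le\mu\le q$ and $|v_\emptyset|+\tau\le C$. Here $v$ need not come from a product kernel.

On $\Theta$ we have $|v_U|\le C\sqrt n$. For every sample, $N$, $D$, $R$ and their leave-one-out versions are Lipschitz in $(h,v)$ with a constant $n^{C_1}$. Cut the parameter space into cubes of side $n^{-C_1-1}$. From each cube that meets $\Theta$, select a point of $\Theta$ with the largest $h$. This *net* has polynomial size. Moving to the selected point changes $N$, $D$ and $R$ by $O(1/n)$, and can only enlarge $A(x)$.

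Suppose that a statistic $F$ changes by at most $C\rho_n$ when one observation is replaced. The inequality of McDiarmid (1989) gives

$$\Pr(|F-EF|>\epsilon)\le2\exp\{-2\epsilon^2/(C^2n\rho_n^2)\}.\tag{B.1}$$

Since $n\rho_n^2\le2/n+2/q$, this bound can be summed over the net.

**Lemma B.1** *Let $1\le\mu\le q$, $K=K(X_1,x)$, $f_h=EW_h(X_1^c-x^c)$ and $\beta=\sum_{U\in\mathcal H}(v_U-v_\emptyset)g_U$. Then:*

*(i) $f_h\asymp1$, $EK=v_\emptyset f_h$, and $E[K\{Y_1-g(x)\}]=f_h\beta(x)+O(h(\Delta+|v_\emptyset|))$.*

*(ii) $EK^2\asymp n\tau^2$ and $|K|\le Cn\tau\mu^{-1/2}$.*

*(iii) The $P$-integral of $|K(z,x)|$ in either argument is at most $C\sum_U|v_U|\le C(|v_\emptyset|+\tau\sqrt{n/q})$.*

*(iv) $P(A(x))\le C\mu/(nq)\le C/n$.*

Proof: By (A1) and (A2), $f_h\asymp1$ and $EW_h^2\asymp h^{-p}$, including at the boundary. The factors of $\phi_U(X_1,x)$ are independent, with mean zero, variance $q-1$ and absolute mean at most 2. Averaging $\phi_U(z,x)g(z)$ over $z^d$ gives $g_U(z^c,x^d)$, which is Lipschitz in $z^c$. These facts give (i), (iii) and the first part of (ii). By the Cauchy–Schwarz inequality,

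$$|K|\le Ch^{-p}\sum_U|v_U|q^{|U|}\le Ch^{-p}\tau(nh^pq^r)^{1/2}=Cn\tau\mu^{-1/2}.$$

A union bound gives $P(A(x))\le Ch^pq^{-r-1}$, which is (iv). ∎

**Lemma B.2** *For each $\kappa\in(0,1]$ there is $\eta\in(0,1)$ such that, with probability tending to one,*

$$P\{x:\ \mathcal E(x)\text{ holds},\ |R(x)|\ge\eta,\ |D(x)|\le1/\eta\}\ge\eta$$

*simultaneously for all $(r,h,v)$ with $h\in H_n$, $1\le\mu\le q$ and $\Delta+\tau=1\ge\kappa|v_\emptyset|$.*

Proof: First fix $(r,h,v)$. By Lemma B.1(iv), $\Pr\{\mathcal E(x)\}\ge(1-C/n)^n$, which is bounded away from zero. Given $\mathcal E(x)$, the observations are i.i.d. with $X_i$ restricted to the complement of $A(x)$, and the law of $Y_i$ given $X_i$ is unchanged. By Lemma B.1(ii) and (iv),

$$E[|K|\mathbf 1_{A(x)}]\le C\tau\mu^{1/2}/q\le C\tau q^{-1/2},\qquad E[K^2\mathbf 1_{A(x)}]\le Cn\tau^2/q.$$

Hence, conditionally on $\mathcal E(x)$, $R(x)$ has mean $f_h\beta(x)+o(1)$, and its variance is at least $C^{-1}\sigma_0^2\tau^2$. Its fourth central moment is at most

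$$C\{n^{-2}(EK^2)^2+n^{-3}\sup|K|^2\,EK^2\}\le C\tau^4.$$

The conditional second moment of $D(x)$ is also bounded. By (A3) and orthogonality, $\int\beta^2dP\ge\kappa_0\Delta^2$, while $|\beta|\le C$.

Now draw $x$ from $P$, and then draw the sample conditionally on $\mathcal E(x)$. Since $\Delta+\tau=1$, under this law $ER^2\ge C^{-1}$, $ER^4\le C$ and $ED^2\le C$. By the Paley–Zygmund and Markov inequalities, there is $\eta_0>0$ such that the event $\{|R|\ge2\eta_0,\ |D|\le1/(2\eta_0)\}$ has probability bounded away from zero.

Let $\psi(R,D)\in[0,1]$ be Lipschitz, equal to 1 on this event, and zero unless $|R|\ge\eta_0$ and $|D|\le1/\eta_0$. Then

$$F=\int\mathbf 1_{\mathcal E(x)}\,\psi(R(x),D(x))\,dP(x)$$

has mean bounded away from zero, uniformly in the parameters.

The relation $z\in A(x)$ is symmetric, so replacing one observation changes $\mathbf 1_{\mathcal E(x)}$ on a set of measure at most $C/n$. By Lemma B.1(iii), it changes $\psi$ by at most $C\rho_n$ in $L_1(P)$. Thus (B.1) shows that, with probability tending to one, $F$ is bounded away from zero on the whole net. At any other parameter value, $F$ is at least its value at the corresponding net point minus $O(1/n)$. There are finitely many $r$, and the lemma follows. ∎

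**Lemma B.3** *(i) If a real vector $y$ has at least $j\ge1$ nonzero entries, then $e_{j-1}(y)$ and $e_j(y)$ are not both zero.*

*(ii) Let $b$ run through a sequence with $|b_1|\ge\dots\ge|b_k|>0$ along which all ratios $b_s/b_t$ converge in $[-\infty,\infty]$. Put $B_j=|b_1\cdots b_j|$. For each $j\in[k]$ there is $t$ with $|b_t|\asymp|b_j|$ and $|b_te_{j-1}(b_{-t})|\asymp B_j$.*

Proof: (i) This is classical. The polynomial $\prod_t(1+y_tz)$ has only real roots and degree at least $j$. If both coefficients vanished, its $(j-1)$th derivative would have a multiple root at zero. By Rolle's theorem, the derivative of a real-rooted polynomial is real-rooted, and any multiple root of the derivative is a multiple root of the polynomial. Iterating, the product would vanish at zero, which it does not.

(ii) Let $I=\{t:|b_t/b_j|\to\infty\}$ and $l=j-|I|-1\ge0$. Put $y_t=\lim b_t/b_j$ for $t\notin I$. The support $J$ of $y$ has more than $l$ elements. For $t\in J$,

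$$\frac{b_te_{j-1}(b_{-t})}{b_j^{\,l+1}\prod_{s\in I}b_s}\to y_te_l(y_{-t}),$$

and the denominator is of exact order $B_j$.

It remains to find $t\in J$ with $e_l(y_{-t})\ne0$. Suppose there is none. Summing over $t\in J$ gives $(|J|-l)e_l(y)=0$. Then (A.2) gives $e_{l-1}(y_{-t})=0$ for all $t\in J$. Repeating the argument leads to $e_0=0$, a contradiction. ∎

**Lemma B.4** *Let $0\le r\le k-1$. There is $\kappa>0$, not depending on $q$, such that:*

*(i) if $r$ is inadmissible for $\Lambda\in\{[0,1]^k,\mathbb R^k,\Lambda_0\}$, then $\Delta\ge\kappa|v_\emptyset|$ for all $\lambda\in\Lambda$;*

*(ii) $\Delta+\max_{|U|=r}|v_U|\ge\kappa|v_\emptyset|$ for all $\lambda\in\mathbb R^k$.*

Proof: Two cases of (i) are immediate. If $\lambda\in[0,1]^k$, all $w_S$ are nonnegative, and

$$k\Delta\ge\sum_t(v_\emptyset-v_{\{t\}})=\sum_{|S|\le r}(k-|S|)w_S\ge v_\emptyset\ge0.$$

If $m=1$ and $r$ is inadmissible for $\mathbb R^k$ or $\Lambda_0$, then $[k]\in\mathcal H$. Since $v_{[k]}=0$, we have $\Delta\ge|v_\emptyset|$.

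For the remaining assertions, continuity lets us assume that no $\lambda_t$ is 0 or 1. Suppose that an assertion is false. By (A.1), there is a sequence of vectors $b$ with nonzero entries such that $\zeta=Z(b)\ne0$ and

$$Z(b_{-U})/\zeta\to1\quad\text{for all }U\in\mathcal H.\tag{B.2}$$

Pass to a subsequence and relabel, so that $|b_1|\ge\dots\ge|b_k|$ and all coordinates and their ratios converge in $[-\infty,\infty]$. By (A.2),

$$b_te_{m-1}(b_{-t})=-b_t\zeta\{1+o(1)\}+o(\zeta)\quad\text{for every }t.\tag{B.3}$$

Note also that

$$|\zeta|\le CB_m\quad\text{if }b_m\to0.\tag{B.4}$$

If (ii) is false, we may in addition take $B_m=o(\zeta)$, because $\max_{|U|=r}|Z(b_{-U})|=B_m$. The left side of (B.3) is then $o(\zeta)$, so every $b_t\to0$. This contradicts (B.4) and proves (ii).

It remains to prove (i) for $m\ge2$. We show that (B.2) forces $r$ to be admissible.

*Step 1: the sequence converges to a solution of (A.3).* Take $t$ from Lemma B.3(ii) with $j=m$. If $b_m\to0$, then (B.3) gives $B_m=o(\zeta)$, contrary to (B.4). So $b_m$ stays away from zero.

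For every index $s$ with $b_s\not\to0$, (B.3) gives

$$e_{m-1}(b_{-s})=-\zeta\{1+o(1)\}.\tag{B.5}$$

Taking $s=t$ shows that $|\zeta|\asymp B_{m-1}$. Taking $s=1$ shows that $|\zeta|\le C|b_2\cdots b_m|$. Hence

$$|b_1|\asymp|b_m|,\qquad|\zeta|\asymp|b_1|^{m-1}.\tag{B.6}$$

Suppose that $|b_1|\to\infty$. If every coordinate tended to zero or infinity, $Z(b)$ would be asymptotic to the product of the diverging coordinates. These include $b_1,\dots,b_m$, which contradicts (B.6). So some $b_s$ has a finite nonzero limit. By (A.2), (B.5) and (B.6),

$$e_{m-1}(b)=e_{m-1}(b_{-s})+O(|b_1|^{m-2})=-\zeta\{1+o(1)\}.$$

For every diverging coordinate $b_{t'}$ it follows that

$$b_{t'}e_{m-2}(b_{-t'})=e_{m-1}(b)-e_{m-1}(b_{-t'})=o(B_{m-1}).$$

This contradicts Lemma B.3(ii) with $j=m-1$.

Thus the sequence has a finite limit, and by (B.6) the limit of $\zeta$ is nonzero. From now on $b$ and $\zeta$ denote these limits. They satisfy (A.3).

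*Step 2: the structure of a solution.* Let $J$ be the support of $b$. For $t\in J$, we have $Z(b_{-t})=\zeta\ne0$, so $|J|\ge m+1$. Also, (A.2) gives $e_{m-1}(b_{-t})=-\zeta$.

Call distinct $s,t\in J$ *partners* if $e_{m-2}(b_{-st})=0$. Since

$$0=e_{m-1}(b_{-t})-e_{m-1}(b_{-s})=(b_s-b_t)e_{m-2}(b_{-st}),$$

any two indices in $J$ with different values are partners.

The endpoints of an edge $\{s,t\}\subset J$ are also partners. Indeed, applying (A.2) to $b_{-s}$ and using $Z(b_{-st})=Z(b_{-s})=\zeta$ gives $e_{m-1}(b_{-st})=-\zeta=e_{m-1}(b_{-s})$. Hence $b_te_{m-2}(b_{-st})=0$.

If $J$ contains no edge, then $\alpha_1\ge m+1$, and so $r\ge\gamma^*$.

Suppose that $J$ contains an edge $\{s,t\}$. Then $m\ge3$, because $e_0=1$. Also $|J|\ge m+2$, because $Z(b_{-st})\ne0$. Moreover, $b$ is not constant on $J$, since otherwise $e_{m-2}(b_{-st})$ would be a positive multiple of a power of the common value.

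We claim that all partners of a given index share one value. Let $t$ and $t'$ be partners of $s$ with $b_t\ne b_{t'}$, and put $y=b_{-stt'}$. Then

$$e_{m-2}(y)+b_{t'}e_{m-3}(y)=0=e_{m-2}(y)+b_te_{m-3}(y).$$

So $e_{m-3}(y)=e_{m-2}(y)=0$, although $y$ has at least $m-1$ nonzero entries. This contradicts Lemma B.3(i) and proves the claim.

Each index in $J$ is a partner of all indices in $J$ with a different value. The claim therefore shows that $b$ takes exactly two values on $J$, and that indices with equal values are never partners. Hence $J$ is a union of two independent sets. Thus $\alpha_2\ge m+2\ge5$, and again $r\ge\gamma^*$. This proves (i) for $\mathbb R^k$.

*Step 3: the scalar case.* For $\Lambda_0$, the limit has equal nonzero coordinates, say $1/a$. By Step 2, $G$ has no edges. By (A.2) and (A.3), $Q(a)=0$. This is impossible if $r=0$.

If $r$ is even and $2\le r\le k-2$, comparing coefficients gives the polynomial identity

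$$(k-1)Q(z)-(1+z)Q'(z)=(k-1-r)\binom{k-1}{r}z^r.$$

At a global minimizer of $Q$ we have $Q'(z)=0$, and $z\ne0$ because $Q'(0)=k-1$. The identity shows that the minimum is positive, so $Q$ has no real root. Hence $r$ is odd, and so admissible for $\Lambda_0$. ∎
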